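# ENTROPY SETS THE PRICE OF WHERE TO LOOK: THE COST OF UNKNOWN SUPPORT WHEN TOKENS ARE DEPENDENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tokens of a sequence predict one another, so a learner that cannot choose where to look might manage with fewer places. We study when it can. The target is an anisotropic Besov function of $k$ unknown tokens out of $D$, the noise is Gaussian, and the learner is affine in the responses. Such a learner is known to pay the factor $M=\binom Dk$ when the joint density of the tokens is bounded above and below uniformly in $D$. That hypothesis excludes every fixed stationary Markov chain with dependent steps.

We show that entropy alone forces the price. Every design whose relative entropy to the uniform law is $O(D)$ has affine minimax risk at least of order $\min\{1,(M/n)^\beta\}$, and this rate is attained when the $k$-token marginals are bounded. The threshold $O(D)$ is sharp, and nearly uniform marginals of any fixed order cannot replace it. Over a finite alphabet, every source with positive entropy per token pays $M$, and for Markov sources the converse holds.

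Beyond the threshold we determine the risk for slowly mixing chains and separated supports, up to constants outside finitely many critical cases. For finely sampled Brownian tokens the factor $M$ disappears and the exponent pays instead. The rate is $n^{-2s_*/(2s_*+3)}$ for effective smoothness $s_*<3/2$, and it stalls at $n^{-1/2}\log^{k-1}n$ for all smoother classes.

## 1 INTRODUCTION

Neighbouring tokens carry overlapping information. A learner that reads the wrong token may therefore still learn something about the right one, and the $\binom Dk$ candidate supports of a sparse target need not be $\binom Dk$ different problems. We ask three questions. What property of a token source makes a label-blind learner pay for every support? Can that property be read from a few tokens at a time? What does the learner pay when the tokens are much more redundant?

The questions arise from Anonymous (2026), cited below as [A]. There the target is $f(x)=g(x_S)$, where $x\in[0,1]^D$, the set $S$ has $k$ elements, and $g$ has effective Besov smoothness $\bar s$. Least squares over one positional attention head attains $n^{-2\bar s/(2\bar s+1)}$ up to logarithms, plus a selection term polylogarithmic in $D$. Every response-affine rule has risk at least $c\min\{1,(M/n)^\beta\}$.

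The two bounds use the design very differently. The attention bound needs only a bounded density for the $k$ relevant tokens. The affine bound compares the whole sequence with $D$ independent uniform tokens. Its hypothesis allows a bounded *total* amount of dependence, however long the sequence is.

Our first results allow a bounded amount *per token*. Write $\mathcal A_n(P)$ for the affine minimax risk under the design $P$. For every $P$,

$$\mathcal A_n(P)\ \ge\ c\,\Big(\frac{I(x;x+G)}{D}\Big)^{2k}\min\Big\{1,\frac Mn\Big\},\qquad 
\mathcal A_n(P)\ \ge\ c\,e^{-C\,\mathrm{KL}(P\|\mathrm{Leb})/D}\min\Big\{1,\Big(\frac Mn\Big)^{\beta}\Big\}.$$

Here $G$ is an independent standard Gaussian vector. Neither bound assumes stationarity, mixing or small correlations, and the first covers discrete tokens.

The mechanism is a coupling. Under $P$, the candidate targets may be far from orthogonal. Entropy lets us construct independent variables that are correlated with the tokens. Products of those variables are orthogonal, and their correlation with the targets shows that no small linear space approximates them all.

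The second question has a negative answer. For any fixed $r$, there are designs in which every $r$ tokens have joint density within one per cent of uniform, yet an affine rule is consistent at $D=n$.

For the third question, take a Markov chain that needs $\tau$ steps to mix. Coarse features of a token persist for about $\tau$ steps, while fine features are forgotten sooner. The number of distinguishable supports then grows with the resolution of the fit. For a reflected Brownian path sampled at $D=n$ points of a fixed interval, and separated supports, we obtain

$$\text{affine minimax risk}\ \asymp\ \begin{cases}n^{-2s_*/(2s_*+3)},& s_*<3/2,\\ n^{-1/2}\log^{k-1}n,& s_*>3/2,\end{cases}\qquad s_*=\bar s-\Big(\frac1p-\frac12\Big)_+ .$$

Redundancy makes affine rules consistent here, but they remain polynomially slower than the attention head.

The contributions are (i) lower bounds valid for every design, with a sharp entropy threshold; (ii) a necessary and sufficient condition for finite-alphabet Markov sources; and (iii) the joint dependence of the risk on $n$, $D$ and $\tau$ for slow chains.

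Two restrictions should be stated now. Entropy is not necessary for the factor $M$ for general sources. The upper bound for slow chains concerns supports whose tokens are at least two mixing times apart. Section 6 lists the other limits.

## 2 RELATED WORK

**Linear rules over smoothness classes.** The loss in exponent for $p<2$ goes back to Donoho & Johnstone (1998), and its anisotropic form is in Suzuki & Nitanda (2021). The closest result is Theorem 5.2 of [A], which adds the factor $M$. We reuse its priors, and Lemma B.1(a) is its second-moment argument with the full Gram matrix retained. The new work lies in bounding the spectrum of that matrix under dependence.

**Dimension lower bounds.** Kernel lower bounds for sparse targets appear in Allen-Zhu & Li (2019), Daniely & Malach (2020), Kamath et al. (2020), Abbe et al. (2022) and Hsu (2025). They use targets that are orthogonal or weakly correlated, under the design or under a mixture component of it. Theorem 5.1(b) obtains the same order $D^k$ from information content alone.

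**Entropy and couplings.** The idea that positive entropy contains independent randomness is familiar from Sinai's factor theorem. We use two quantitative forms of it: the transportation inequality of Marton (1986), and the innovation process together with the identity of Duncan (1970). Liu (2025) characterises the width in Definition 4.1 by a rate–distortion integral. We know of no earlier use of these couplings to bound the affine risk of sparse regression.

**Points of impact.** Regression on a few unknown times of a random path is studied by Ferraty et al. (2010), McKeague & Sen (2010) and Poß et al. (2020). Their procedures use the labels to locate those times, whereas we ask what is achievable without doing so. For $k=1$, a linear link and Brownian input, the rate $n^{-1/2}$ corresponds to the classical linear rate for a step with unknown location. Our upper bound uses the hyperbolic-cross idea of Smolyak (1963), applied to token positions.

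## 3 THE TASK, THE TARGET CLASS AND THE AFFINE RISK

**Assumption 3.1 (Standing hypotheses).** The integer $k$ is fixed and $D\ge2k$. Fix $p,q\in[1,\infty]$, $s\in(0,\infty)^k$ and $F,F_\infty,\sigma>0$, with $\bar s:=(\sum_a1/s_a)^{-1}>1/p$. Put

$$\theta_a=\frac{\bar s}{s_a},\qquad s_*=\bar s-\Big(\frac1p-\frac12\Big)_+,\qquad \alpha=\frac{2\bar s}{2\bar s+1},\qquad \beta=\frac{2s_*}{2s_*+1},\qquad M=\binom Dk .$$

Note that $\sum_a\theta_a=1$ and $M\asymp D^k$.

**Definition 3.2 (Target class).** As in [A], let $\mathcal G$ consist of the functions on $[0,1]^k$ with $\|g\|_\infty\le F_\infty$ and

$$\|g\|_p+\Big\|\Big(2^v\sup_{|h_a|\le2^{-v/s_a}\,\forall a}\|\Delta_h^{r_0}g\|_p\Big)_{v\ge0}\Big\|_{\ell^q}\le F,\qquad r_0=\max_a\lfloor s_a\rfloor+1 .$$

Differences that leave the cube are set to zero. We use the continuous version of each $g$. The class $\mathcal F$ consists of the maps $x\mapsto g(x_{i_1},\dots,x_{i_k})$ with $g\in\mathcal G$ and $i_1<\dots<i_k$.

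**Definition 3.3 (Affine risk).** Let $P$ be any law on $[0,1]^D$. We observe independent sequences $X^{(1)},\dots,X^{(n)}\sim P$ and responses $y_l=f(X^{(l)})+\xi_l$, with independent $\mathcal N(0,\sigma^2)$ noise. A rule is *response-affine* if

$$\hat f(x)=a(X,\omega,x)+\sum_l w_l(X,\omega,x)\,y_l,$$

where $\omega$ is label-independent randomisation. Set

$$\mathcal A_n(P)=\inf_{\hat f\text{ response-affine}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2_{L^2(P)} .$$

The rule may know $P$. Dependence is within each sequence, and different sequences remain independent.

Constants depend on the parameters of Assumption 3.1 and on any further parameters named in a statement. They never depend on $n$, $D$ or $\tau$. Entropies are in nats.

**Remark 3.4 (The attention benchmark).** The proof of Theorem 5.1 of [A] uses the design only in its Lemma E.8, which needs an upper bound on the density of $x_S$. Whenever that bound holds, the one-head estimator retains its guarantee

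$$O\big(n^{-\alpha}\log^{3\alpha}(2n)+\operatorname{polylog}(nD)/n\big).\tag{1}$$

None of our theorems relies on this remark.

## 4 SOURCES OF DEPENDENT TOKENS

### 4.1 Two measures of randomness per token

**Definition 4.1 (Width and deficit).** Put

$$\mathsf w(P)=\frac1D\sup\mathbb E\langle x,W\rangle,\qquad h(P)=\frac1D\mathrm{KL}(P\,\|\,\mathrm{Leb}).$$

The supremum is over all couplings of $x\sim P$ with $W\sim\mathcal N(0,I_D)$.

The width is meaningful for discrete and singular designs. It dominates the information that passes through Gaussian noise: Appendix C shows that, for every $t>0$,

$$\mathsf w(P)\ \ge\ \frac{2\,I(x;\sqrt t\,x+G)}{D\sqrt t}.\tag{2}$$

The designs of [A] have $h(P)=O(1/D)$. For a much larger family, suppose only that each token has conditional density at most $B$ given its predecessors. Then $h(P)\le\log B$, and every $k$ tokens have joint density at most $B^k$. This covers autoregressive sources with arbitrarily long memory. It also covers $(1-\epsilon)z+\epsilon U$, where $z\in[0,1]^D$ has any law and $U$ is independent and uniform.

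### 4.2 Slow chains

Fix $\gamma\in(0,2]$ and $K\ge1$. For an integer $\tau\ge1$, put $\rho(\lambda)=\min\{1,\lambda^\gamma/\tau\}$. Let $e_l(z)=\sqrt2\cos(\pi lz)$.

**Definition 4.2 (Slow chain).** A *slow chain* is a stationary reversible Markov chain on $[0,1]$ with uniform marginals, whose transition operator $T$ is positive semidefinite and satisfies two conditions.

- **(M1)** For all $\varphi\in L^2[0,1]$, the form $\langle\varphi,(I-T)\varphi\rangle$ lies between $K^{-1}$ and $K$ times $\sum_{l\ge1}\rho(l)\langle\varphi,e_l\rangle^2$.
- **(M2)** The operator $T^\tau$ has a kernel with values in $[K^{-1},K]$.

Condition (M1) says that a feature of frequency $\lambda$ is forgotten in about $1/\rho(\lambda)$ steps.

For an example, fold a symmetric $\gamma$-stable process into $[0,1]$ and sample it at spacing $1/\tau$. With a suitable normalisation, $Te_l=e^{-l^\gamma/\tau}e_l$, which gives (M1). The folded transition density at time one is continuous and positive, which gives (M2). The case $\gamma=2$ is reflected Brownian motion.

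Let $\mathcal A_n^{\rm sep}(P)$ be the affine risk when supports are restricted by $i_{a+1}-i_a\ge2\tau$. On such supports $x_S$ has density at most $K^{k-1}$, so (1) applies. Write $L=D/\tau$ for the length of the sequence in mixing times.

## 5 MAIN RESULTS: THE COST OF UNKNOWN SUPPORT UNDER DEPENDENCE

### 5.1 What every informative source costs

**Theorem 5.1 (Width bound).** *For every design $P$ and every $n\ge1$:*

*(a)* $\mathcal A_n(P)\ge c\,\mathsf w(P)^{2k}\min\{1,M/n\}$.

*(b) Suppose an estimator takes values in a linear space that is chosen without the responses and has dimension at most $c\,\mathsf w(P)^{2k}M$. Then its worst-case risk is at least $c\,\mathsf w(P)^{2k}$, however its coefficients depend on the responses.*

Part (b) covers a fixed kernel with label-tuned regularisation or stopping, since the fit lies in the span of $n$ kernel sections.

The power $2k$ in (a) is sharp. Repeat each of $d$ fair bits $D/d$ times, and couple each bit to the sign of the corresponding block sum of $W$. Then $\mathsf w\ge\sqrt{d/(2\pi D)}$, so (a) gives $c\,d^k/n$ for $n\ge M$. The targets span $O(d^k)$ dimensions, and Lemma A.3 attains this order.

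**Corollary 5.2 (Finite alphabets).** *Let the tokens take values in a fixed finite set $\mathcal V\subset[0,1]$, and let $H$ be the Shannon entropy of the sequence. Constants may depend on $\mathcal V$.*

*(a) If $H\ge\epsilon D$, then $\mathcal A_n(P)\asymp\min\{1,M/n\}$, with constants depending also on $\epsilon$.*

*(b) If $P$ is a Markov chain, possibly inhomogeneous, then $\mathcal A_n(P)\le C\big((1+H)^k/n\big)^{1/(k+1)}$.*

*Hence, along any sequence of Markov designs with $D\to\infty$, the affine risk at $n=M$ tends to zero if and only if $H/D\to0$.*

### 5.2 When the full nonparametric price is paid

**Theorem 5.3 (Entropy bound).** *For every design $P$ and every $n\ge1$,*

$$\mathcal A_n(P)\ \ge\ c\,e^{-Ch(P)}\min\{1,(M/n)^\beta\}.\tag{3}$$

*If every $k$ tokens have joint density at most $c_+$, then $\mathcal A_n(P)\le C(c_+)\min\{1,(M/n)^\beta\}$. The rule attaining this upper bound does not use $P$.*

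Thus every source with bounded conditional densities has affine risk of exact order $\min\{1,(M/n)^\beta\}$. At $D=n$ this stays bounded away from zero, while (1) vanishes.

**Proposition 5.4 (Marginals do not force the price).** *Fix $0<\kappa<\min\{1,\bar s-1/p\}$. For all integers $b\ge2$ and $k\le r\le D$, and every $\epsilon\in(0,1)$, there is a design with $h(P)\le\log b$ such that every $r$ tokens have joint density in $[1-\epsilon,1+\epsilon]$ and*

$$\mathcal A_n(P)\le C(\kappa)\Big(b^{-2\kappa}+\frac{r\,b^r\log(Db)}{\epsilon^2n}\Big).$$

Take $D=n$ and let $b\to\infty$ as slowly as desired. The risk tends to zero, so no unbounded allowance for $h(P)$ preserves the constant lower bound. Taking $b$ fixed shows that the exponential dependence on $h$ in (3) is also necessary.

### 5.3 What a slow chain costs

At resolution level $u\ge0$, the $a$-th relevant token is read at frequency $2^{\theta_au}$. That feature persists for $2^{d_a(u)}$ steps, and about $M_u$ supports are distinguishable, where

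$$d_a(u)=(\log_2\tau-\gamma\theta_au)_+,\qquad M_u=\prod_aD\,2^{-d_a(u)}=\prod_a\min\{D,\ L\,2^{\gamma\theta_au}\}.$$

Call $m\in\mathbb N_0^k$ *admissible* if $m_a\le d_a(u)$ for every $a$, and write $|m|=\sum_am_a$. Define

$$\mathcal R_u=\sum_{m\text{ admissible}}\min\Big\{2^{-2us_*-|m|},\ \frac{2^{u+|m|}M_u}{n}\Big\}.\tag{4}$$

The index $m_a$ counts further halvings of the spacing between the positions that are read. Each halving doubles the dimension and recovers half as much signal. A summand of (4) is the cheaper of discarding that signal and estimating it.

**Theorem 5.5 (Slow chains).** *For every slow chain, every $D\ge4k\tau$ and every $n\ge1$,*

$$\mathcal A_n^{\rm sep}(P)\ \asymp\ \sup_{u\ge0}\mathcal R_u,$$

*provided $2s_*\ne1+\gamma\sum_{a\in A}\theta_a$ for every nonempty $A\subseteq[k]$. In the remaining cases the lower bound is unchanged, and the upper bound holds with an extra factor $\log^2(2n)$. Constants depend also on $\gamma$ and $K$. The rule uses the chain only through $\gamma$ and $\tau$.*

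Lemma E.2 evaluates (4) up to constants. Within a factor $\log^{k-1}(2n)$, it has the order of

$$\Psi_u=\min\Big\{2^{-2us_*},\ \ 2^{-us_*}\sqrt{2^uM_u/n},\ \ 2^uD^k/n\Big\}.\tag{5}$$

**Corollary 5.6 (Three regimes).** *For a slow chain with $D\ge4k\tau$, put $N=n/L^k$.*

*(a) If $N\le2$, then $\mathcal A_n^{\rm sep}\asymp1$.*

*(b) If $2\le N\le\tau$, then*

$$\mathcal A_n^{\rm sep}\asymp\begin{cases}N^{-2s_*/(2s_*+1+\gamma)},&2s_*<1+\gamma,\\ N^{-1/2}\log^{k-1}N,&2s_*>1+\gamma.\end{cases}$$

*(c) If $n\ge D^k\tau^{(2s_*+1)/(\gamma\min_a\theta_a)}$, then $\mathcal A_n^{\rm sep}\asymp(M/n)^\beta$.*

An affine rule therefore starts to learn at $n\asymp L^k$, which can be far below $M$. It then learns with a reduced exponent, and eventually pays the full factor $M$. With $L$ fixed and $D=n$, regime (b) applies for all large $n$. Both of its exponents are strictly smaller than $\alpha$, so the gap to (1) is polynomial even for $p\ge2$.

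## 6 WHAT THIS DOES AND DOES NOT SAY ABOUT DEPENDENCE

The separation in [A] holds for sources with arbitrary long-range dependence, as long as each token has a bounded conditional density. Stronger redundancy can remove the factor $M$. For finely sampled slow chains, a polynomial separation remains.

Entropy does not determine the risk of every individual design. For example, $2k$-wise independent fair bits can have total entropy $O(\log D)$. Their degree-$k$ parities are orthonormal, so Lemma B.1 still gives the factor $M$. Our converse statements are the threshold in Proposition 5.4 and the equivalence for Markov sources in Corollary 5.2.

The lower bound of Theorem 5.5 also holds on the whole class $\mathcal F$. We do not prove its upper bound for closely spaced supports, and we leave a logarithmic gap in the critical cases. All results keep $k$ fixed. The comparison with attention concerns the exact minimiser of [A] and says nothing about training it.

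## A THE IMPORTED STATEMENTS

Fix a smooth $\eta$ supported in $[0,1]$ and odd about $1/2$, with $\int\eta^2=1$. Require $\eta\ge0$ on $[0,1/2]$ and $\eta\ge1$ on $[1/8,3/8]$. For real $u\ge0$, put $j_a=\lfloor\theta_au\rfloor$ and $Q_u=2^{\sum_aj_a}\asymp2^u$. Define

$$\psi_\ell(z)=\prod_a2^{j_a/2}\eta(2^{j_a}z_a-\ell_a)\quad(0\le\ell_a<2^{j_a}),\qquad \psi_{S,\ell}(x)=\psi_\ell(x_S).$$

**Lemma A.1 (Priors; [A], Proposition F.3 and Lemmas F.7–F.8).** *For each $u\ge0$ there is a centred, finitely supported random vector $\zeta$ such that $\sum_\ell\zeta_\ell\psi_\ell\in\mathcal G$ always. Its covariance is $(\mathcal E_u/Q_u)I$, where $\mathcal E_u\ge c2^{-2us_*}$.*

The prior uses independent signs for $p\ge2$ and one randomly placed signed spike for $p<2$. Placing it on a uniform member of a family $\mathcal S$ of supports gives a prior on the $J=|\mathcal S|Q_u$ functions $\psi_{S,\ell}$, with covariance $(\mathcal E_u/J)I$.

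Let $\Sigma_j$ be the continuous piecewise polynomials on $[0,1]$ with mesh $2^{-j}$ and a sufficiently large fixed degree. Let $\mathcal U=(\min_as_a/\bar s)\mathbb N_0$.

**Lemma A.2 (Splines; Suzuki & Nitanda, 2021, Lemma 2; [A], Lemma E.2).** *Every $g\in\mathcal G$ is a uniformly convergent sum $\sum_{u\in\mathcal U}g_u$, with*

$$g_u\in\Sigma_{j_1}\otimes\dots\otimes\Sigma_{j_k},\qquad\|g_u\|_2\le C2^{-us_*},\qquad\|g_u\|_\infty\le C2^{-u(\bar s-1/p)}.$$

The cited statement bounds the $\ell^p$ norm of the $O(Q_u)$ B-spline coefficients by $C2^{-u\bar s}Q_u^{1/p}$. Bounded overlap and Hölder's inequality give the form above.

**Lemma A.3 (Forster & Warmuth, 2002; Mourtada et al., 2021, Theorem A).** *Let $V$ be a finite-dimensional function space. Multiply the least-squares prediction over $V$ at $x$ by $(1-\mathrm{lev}(x))^2$, where $\mathrm{lev}(x)$ is the leverage of $x$ among $X^{(1)},\dots,X^{(n)},x$. For every design and every $f$ with $\|f\|_\infty\le F_\infty$, this rule has risk at most*

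$$\inf_{\varphi\in V}\|f-\varphi\|^2_{L^2(P)}+8(F_\infty^2+\sigma^2)\dim V/n .$$

Leverages do not read the responses, so this rule is response-affine.

**Lemma A.4 (Marton, 1986).** *Let $\mu$ be any law and $\nu$ a product law on a product of $N$ finite sets. They admit a coupling in which the expected fraction of unequal coordinates is at most $\sqrt{\mathrm{KL}(\mu\|\nu)/N}$.*

## B THE SPECTRAL BOUND AND ITS WITNESS

**Lemma B.1.** *Let $\psi_1,\dots,\psi_J$ have Gram matrix $\Gamma$ in $L^2(P)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_J$. Let $\zeta$ be centred with covariance $vI$, and suppose $\sum_j\zeta_j\psi_j$ always lies in the target class.*

*(a) Every response-affine rule has worst-case risk at least*

$$\sum_j\frac{v\sigma^2\lambda_j}{\sigma^2+nv\lambda_j}\ \ge\ \frac12\sum_j\min\{v\lambda_j,\sigma^2/n\}.$$

*Suppose further that $\operatorname{tr}\Gamma\le AJ$. Suppose that some probability space carries $x\sim P$ and variables $\phi_1,\dots,\phi_J$ with Gram matrix at most $I$, such that $\sum_j\mathbb E\psi_j(x)\phi_j\ge\delta J$ with $\delta>0$.*

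*(b) Every response-affine rule has worst-case risk at least $\frac12\delta^2\min\{Jv,\ J\sigma^2/(An)\}$.*

*(c) Every estimator with values in a label-independent space of dimension $N\le\delta^2J/(4A)$ has worst-case risk at least $\delta^2Jv/4$.*

*Proof.* (a) Fix $X$, $\omega$ and a test point $x$. Put $z=(\psi_j(x))_j$ and $Z_{lj}=\psi_j(X^{(l)})$. Averaged over the prior and the noise, the squared error is

$$a^2+v|z-Z^\top w|^2+\sigma^2|w|^2 .$$

For any vector $b$, write $z^\top b=(z-Z^\top w)^\top b+w^\top Zb$ and apply Young's inequality to both terms. The error is then at least

$$2z^\top b-|b|^2/v-|Zb|^2/\sigma^2 .$$

Choose $b=\Omega^{-1}z$, where $\Omega=I/v+n\Gamma/\sigma^2$. Since $\mathbb EZ^\top Z=n\Gamma$, averaging over $X$ gives $z^\top\Omega^{-1}z$. Averaging over $x$ gives $\operatorname{tr}(\Gamma\Omega^{-1})$, which is the claimed sum.

(b) Let $b_1,\dots,b_J$ be orthonormal eigenvectors of $\Gamma$. Then

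$$\delta J\le\sum_j\mathbb E\big[(b_j^\top\psi)(b_j^\top\phi)\big]\le\sum_j\sqrt{\lambda_j}.$$

By Cauchy–Schwarz,

$$\delta^2J^2\le\Big(\sum_j\frac{\lambda_j}{\sigma^2+nv\lambda_j}\Big)\,J(\sigma^2+nvA).$$

Substitute this in (a).

(c) By the Eckart–Young theorem, the prior-average squared distance to any $N$-dimensional space is at least $v\sum_{j>N}\lambda_j$. Also $\sum_{j\le N}\sqrt{\lambda_j}\le\sqrt{NAJ}\le\delta J/2$. Hence $\sum_{j>N}\sqrt{\lambda_j}\ge\delta J/2$, and so $\sum_{j>N}\lambda_j\ge\delta^2J/4$. □

## C PROOFS OF THEOREM 5.1 AND COROLLARY 5.2

**Proof of (2).** Let $Y_t=tx+B_t$, where $B$ is an independent standard Brownian motion in $\mathbb R^D$. Put $\hat x_t=\mathbb E[x\mid Y_{\le t}]$. The innovation $W_t=Y_t-\int_0^t\hat x_r\,dr$ is a standard Brownian motion, and

$$\mathbb E\langle x,W_t\rangle=\int_0^t\mathbb E\langle x,x-\hat x_r\rangle\,dr=\int_0^t\mathbb E|x-\hat x_r|^2\,dr=2I(x;Y_t).$$

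The last equality is Duncan's identity, together with the sufficiency of $Y_t$. Use the coupling $(x,W_t/\sqrt t)$. □

**Proof of Theorem 5.1.** Write $\mathsf w=\mathsf w(P)\le1$.

*Step 1 (the prior).* For $\mathbf i\in[D]^k$, put $\psi_{\mathbf i}(x)=x_{i_1}\cdots x_{i_k}$, with repeated indices allowed. Only finitely many $k$-variate monomials occur, and each has finite Besov norm. So there is a constant $a>0$ such that $\pm a\psi_{\mathbf i}$ and $\pm a$ lie in $\mathcal F$. The uniform prior on the $\pm a\psi_{\mathbf i}$ has $J=D^k$, $v=a^2/J$ and $A=1$.

*Step 2 (the witness).* Take a coupling with $\mathbb E\langle x,W\rangle\ge\mathsf wD/2$. Let $H_{\mathbf i}$ be the Wick product of $W_{i_1},\dots,W_{i_k}$, and let $\mathrm{He}_k$ be the monic Hermite polynomial. We use two standard facts:

$$\mathbb E\Big(\sum_{\mathbf i}b_{\mathbf i}H_{\mathbf i}\Big)^2\le k!\,|b|^2,\qquad U:=\sum_{\mathbf i}\psi_{\mathbf i}(x)H_{\mathbf i}=|x|^k\,\mathrm{He}_k\Big(\frac{\langle x,W\rangle}{|x|}\Big).$$

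The second is a polynomial identity in $(x,W)$, so it holds under any coupling. Set $\phi_{\mathbf i}=\operatorname{sgn}(U)H_{\mathbf i}/\sqrt{k!}$. These variables have Gram matrix at most $I$, and $\sum_{\mathbf i}\mathbb E\psi_{\mathbf i}\phi_{\mathbf i}=\mathbb E|U|/\sqrt{k!}$.

*Step 3 (its correlation).* We have $|\mathrm{He}_k(z)|\ge|z|^k/2-C_k$ and $|x|\le\sqrt D$. Jensen's inequality gives

$$\mathbb E|U|\ge\tfrac12(\mathsf wD/2)^k-C_kD^{k/2}.$$

If $\mathsf w\ge C'/\sqrt D$ for a large constant $C'$, this is at least $\frac14(\mathsf wD/2)^k$. Lemma B.1(b) and (c), with $\delta=c\mathsf w^k$, prove both parts.

If $\mathsf w<C'/\sqrt D$, then $\mathsf w^{2k}M$ is bounded. Part (a) then asks only for a bound of order $1/n$, which Lemma B.1(a) gives for the prior $\pm a$. For small enough $c$, part (b) concerns only the zero estimator, whose worst-case risk is at least $a^2$. □

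**Proof of Corollary 5.2.** (a) Put $Y=\sqrt t\,x+G$. Decode each token by rounding and apply Fano's inequality. For large $t=t(\mathcal V,\epsilon)$, this gives $H(x_i\mid Y_i)\le\epsilon/2$ for all $i$. Hence $I(x;Y)\ge\epsilon D/2$, and the lower bound follows from (2) and Theorem 5.1. On $\mathcal V^D$ the class spans at most $M|\mathcal V|^k$ dimensions. Lemma A.3 and the zero rule give the upper bound.

(b) Let $E_i=\sum_{l=2}^iH(x_l\mid x_{l-1})$, so $E_i\le H$. For $\delta\in(0,1]$, group positions by the value of $\lfloor E_i/\delta\rfloor$. There are at most $1+H/\delta$ groups.

If $i'$ is the first position in the group of $i$, then $H(x_i\mid x_{i'})\le E_i-E_{i'}\le\delta$. For any probability vector $\pi$, we have $1-\max\pi\le-\log\max\pi\le H(\pi)$. The best guess of $x_i$ from $x_{i'}$ therefore errs with probability at most $\delta$.

So every target is within squared distance $4F_\infty^2k\delta$ of a function of at most $k$ first positions. Such functions span at most $(|\mathcal V|(1+H)/\delta)^k$ dimensions. Apply Lemma A.3 with $\delta=((1+H)^k/n)^{1/(k+1)}$, or use the zero rule if this exceeds one. □

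## D PROOFS OF THEOREM 5.3 AND PROPOSITION 5.4

### D.1 The lower bound

Assume $h=h(P)<\infty$. Take consecutive blocks $I_1<\dots<I_k$, each of $b=\lfloor D/k\rfloor\ge D/(2k)$ positions, and put $\mathcal S=I_1\times\dots\times I_k$. Below, $S$ is uniform on $\mathcal S$ and independent of everything else. Put $A_0=\|\eta\|_\infty^k$ and $\epsilon=2^{-k-2}/(1+A_0)$.

**Step 1 (a level whose next digits are nearly uniform).** Define

$$2^{u_0}=\max\{1,(n/M)^{1/(2s_*+1)}\},\qquad u_t=u_0+3t/\min_a\theta_a .$$

At level $u_t$, give each $i\in I_a$ its cell and its next octal digit,

$$C_i=\lfloor2^{j_a}x_i\rfloor,\qquad o_i=\lfloor8(2^{j_a}x_i-C_i)\rfloor .$$

Let $\kappa_t$ be the relative entropy of the cell vector $C$ to the uniform law on its range. Data processing gives $0\le\kappa_t\le hD$. The cells at level $u_{t+1}$ determine $(C,o)$ at level $u_t$. By the chain rule,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(o\mid C)\,\|\,\mathrm{uniform}\big)\le\kappa_{t+1}-\kappa_t .$$

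Put $T_0=1+\lceil2k^2h/\epsilon^2\rceil$. For some $t<T_0$, the right side is at most $hD/T_0$. Fix $u=u_t$ for this $t$, and write $Q=Q_u$.

**Step 2 (the coupling).** Apply Lemma A.4 conditionally on $C$. On an enlarged space, this gives independent uniform digits $(o_i')$ that are jointly independent of $C$. By Jensen's inequality, the expected fraction of positions with $o_i\ne o'_i$ is at most $\sqrt{hD/(kbT_0)}\le\sqrt{2h/T_0}$. Hence

$$\Pr(o_S\ne o'_S)\le k\sqrt{2h/T_0}\le\epsilon .$$

Let $\chi_i=1$ if $o_i'\le3$, and $\chi_i=-1$ otherwise. Put

$$Y_S=\prod_a\eta(2^{j_a}x_{i_a}-C_{i_a})\,\chi_{i_a}.$$

Always $|Y_S|\le A_0$. If $o_S=o_S'$, then $Y_S\ge0$. If in addition $o'_S\in\{1,2,5,6\}^k$, then $Y_S\ge1$. Therefore

$$\mathbb EY_S\ge2^{-k}-(1+A_0)\epsilon .\tag{6}$$

**Step 3 (heavy cells are rare).** Put $\pi_S(\ell)=\Pr(C_S=\ell\mid S)$. Simultaneous cyclic shifts partition $\mathcal S$ into families of $b$ pairwise disjoint supports. Relative entropy to a product law is superadditive over disjoint sets of coordinates, so

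$$\mathbb E\log\big(Q\pi_S(C_S)\big)\le hD/b\le2kh .$$

The negative part of this logarithm has mean at most $\mathbb E[1/(Q\pi_S(C_S))]\le1$. Define $\Theta$ by $\log\Theta=(2kh+1)/\epsilon$. Markov's inequality gives

$$\Pr\big(Q\pi_S(C_S)>\Theta\big)\le\epsilon .\tag{7}$$

**Step 4 (the witness).** For each support in $\mathcal S$ and each cell, define

$$\phi_{S,\ell}=\sqrt{Q/\Theta}\ \mathbf 1\{Q\pi_S(\ell)\le\Theta\}\ \mathbf 1\{C_S=\ell\}\prod_{i\in S}\chi_i .$$

Each has second moment at most one. For the same support and different cells, the product of two of them vanishes. For different supports, the product contains an unpaired fair sign that is independent of $C$ and of the other signs. So their Gram matrix is at most $I$.

With $J=b^kQ$, bounds (6) and (7) give

$$\frac1J\sum_{S,\ell}\mathbb E\,\psi_{S,\ell}\phi_{S,\ell}=\Theta^{-1/2}\,\mathbb E\big[Y_S\mathbf 1\{Q\pi_S(C_S)\le\Theta\}\big]\ge2^{-k-1}\Theta^{-1/2}.$$

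Also $\sum_\ell\psi_{S,\ell}^2\le A_0^2Q$ pointwise, so $\operatorname{tr}\Gamma\le A_0^2J$. Lemmas A.1 and B.1(b) yield

$$\mathcal A_n(P)\ge c\,\Theta^{-1}\min\{2^{-2us_*},\ M2^u/n\}.$$

Both $u-u_0\ge0$ and $\log\Theta$ are at most $C(1+h)$. This proves (3). □

### D.2 The upper bound

For $n\le M$, use the zero rule. Otherwise choose $u\in\mathcal U$ with $2^u\asymp(n/M)^{1/(2s_*+1)}$. Let $V$ be spanned by the functions $\varphi(x_S)$, over all supports $S$ and all $\varphi\in\bigotimes_a\Sigma_{j_a}$. Then $\dim V\le CM2^u$. By Lemma A.2, every target is within squared distance $Cc_+2^{-2us_*}$ of $V$. Lemma A.3 gives the bound. The same proof applies to any subfamily of supports on which the density bound holds. □

### D.3 Proof of Proposition 5.4

Divide $[0,1]^D$ into cubes of side $1/b$. Draw $N=\lceil3\epsilon^{-2}b^r\log(4(Db)^r)\rceil$ of them independently and uniformly. Let $P$ be the average of the uniform laws on the drawn cubes. Its density is at most $b^D$, so $h(P)\le\log b$.

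Fix $r$ coordinates and a grid cell in those coordinates. The number of drawn cubes projecting onto that cell is binomial with mean $Nb^{-r}$. By Chernoff's bound, its relative deviation exceeds $\epsilon$ with probability at most $2e^{-\epsilon^2Nb^{-r}/3}\le\frac12(Db)^{-r}$. There are at most $(Db)^r$ such events, so some draw has all the required marginals.

Lemma A.2 and the inverse inequality for piecewise polynomials give

$$|g(z)-g(z')|\le C\sum_{u\in\mathcal U}2^{-u(\bar s-1/p)}\min\{1,2^u|z-z'|\}\le C|z-z'|^\kappa .$$

Apply Lemma A.3 to the span of the indicators of the drawn cubes. □

## E PROOFS OF THEOREM 5.5 AND COROLLARY 5.6

### E.1 Two consequences of the chain assumptions

Take $k$ ordered intervals of positions, each ending at least $\tau$ steps before the next begins. By the Markov property, their joint law has a density with respect to the product of their individual laws. This density is a product of $k-1$ transition kernels. By (M2),

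$$K^{1-k}\le\text{density}\le K^{k-1}.\tag{8}$$

Next fix $u$ and $a$. Write $j=j_a$, $\lambda=2^{\theta_au}$ and $\rho_a=\rho(\lambda)=2^{-d_a(u)}$, and note that $\tau\rho_a\ge1$. Let $E_j$ be the span of the orthonormal functions $\eta_\ell=2^{j/2}\eta(2^j\cdot-\ell)$. We claim

$$\langle\varphi,(I-T)\varphi\rangle\le C\rho_a\|\varphi\|^2\quad(\varphi\in E_j\cup\Sigma_j),\qquad 
\langle\varphi,(I-T)^{-1}\varphi\rangle\le C\rho_a^{-1}\|\varphi\|^2\quad(\varphi\in E_j).\tag{9}$$

The inverse is taken on mean-zero functions, where (M1) gives a spectral gap.

Since $\gamma\le2$,

$$\rho(l)\le\rho_a(1+l^2/\lambda^2),\qquad\rho(l)^{-1}\le\rho_a^{-1}(1+\lambda^2/l^2).$$

The first claim follows from (M1) and $\sum_l(\pi l)^2\langle\varphi,e_l\rangle^2=\|\varphi'\|^2\le C\lambda^2\|\varphi\|^2$.

For the second, inversion reverses the operator inequality in (M1). For $\varphi\in E_j$,

$$\sum_l(\pi l)^{-2}\langle\varphi,e_l\rangle^2=\Big\|\int_0^{\cdot}\varphi\Big\|^2\le C\lambda^{-2}\|\varphi\|^2,$$

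because the primitives of the $\eta_\ell$ have disjoint supports. This proves (9).

### E.2 The lower bound

**Lemma E.1 (Spectrum of one block).** *Let $b\ge\tau$, and let $\Gamma_a$ be the Gram matrix of the variables $\eta_\ell(x_i)$, for $1\le i\le b$ and $0\le\ell<2^j$. For every $\nu\in[\rho_a,1]$, it has at least $2^jb\nu$ eigenvalues of size at least $c\rho_a/\nu^2$.*

*Proof.* Consider arrays

$$\varphi_i=\sum_{r=1}^{\lceil b\nu\rceil}\sin\Big(\frac{\pi ri}{b+1}\Big)v_r\quad(1\le i\le b),\qquad v_r\in E_j,$$

extended by zero to all $i\in\mathbb Z$. They form a space of dimension $2^j\lceil b\nu\rceil$. Put $\mathsf S=\sum_i\|\varphi_i\|^2$. The sines are eigenvectors of the discrete Dirichlet Laplacian, and $b\nu\ge1$. Hence

$$\sum_i\|\varphi_{i+1}-\varphi_i\|^2\le(2\pi\nu)^2\mathsf S .\tag{10}$$

Let $p_\vartheta(z)=(1-z^2)/|1-ze^{\mathrm i\vartheta}|^2$ be the Poisson kernel, and let $\hat\varphi(\vartheta)=\sum_l\varphi_le^{\mathrm il\vartheta}$. By the spectral theorem,

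$$\mathsf V:=\mathbb E\Big(\sum_i\varphi_i(x_i)\Big)^2=\sum_{i,i'}\langle\varphi_i,T^{|i-i'|}\varphi_{i'}\rangle=\int_{-\pi}^{\pi}\langle\hat\varphi,p_\vartheta(T)\hat\varphi\rangle\frac{d\vartheta}{2\pi}.$$

For $0\le z<1$,

$$p_\vartheta(z)^{-1}\le(1-z)+\frac{|1-e^{\mathrm i\vartheta}|^2}{1-z}.$$

Cauchy–Schwarz, Parseval's identity, (9) and (10) now give

$$\mathsf S^2\le\mathsf V\int_{-\pi}^\pi\langle\hat\varphi,p_\vartheta(T)^{-1}\hat\varphi\rangle\frac{d\vartheta}{2\pi}\le C\,\mathsf V\Big(\rho_a+\frac{\nu^2}{\rho_a}\Big)\mathsf S .$$

Since $\nu\ge\rho_a$, we get $\mathsf V\ge c(\rho_a/\nu^2)\mathsf S$ on the whole space. The min–max principle finishes the proof. □

Take $k$ blocks of length $b=\lfloor D/(2k)\rfloor\ge2\tau$, with $b$ unused positions between consecutive blocks. Every choice of one position from each block is a separated support. Put the prior of Lemma A.1 on these supports, so that $v\ge c2^{-2us_*}/(2^uD^k)$. By (8), its Gram matrix satisfies

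$$\Gamma\succeq K^{1-k}\,\Gamma_1\otimes\dots\otimes\Gamma_k .$$

The bound in Lemma B.1(a) increases with each eigenvalue, so we may use the spectrum of the right side.

For admissible $m$, put $\nu_a=2^{m_a}\rho_a\le1$ and $r_a=2^{j_a}b\nu_a\ge1$. From $\Gamma_a$, select the eigenvalues whose ranks in decreasing order lie in $(r_a/2,r_a]$. There are at least $r_a/4$ of them, and each is at least $c\rho_a/\nu_a^2$.

Their products give at least $c2^uD^k\prod_a\nu_a=c2^{u+|m|}M_u$ eigenvalues of the tensor product. Different $m$ select disjoint sets of rank tuples. The contribution of $m$ to Lemma B.1(a) is at least

$$c\min\Big\{2^{-2us_*}\prod_a\frac{\rho_a}{\nu_a},\ \frac{2^{u+|m|}M_u}{n}\Big\}.$$

This is a constant times the summand of (4). Hence $\mathcal A_n^{\rm sep}\ge c\mathcal R_u$ for every real $u\ge0$. □

### E.3 The upper bound

Cut $[D]$ into consecutive windows of length $\tau$, the last possibly shorter. A separated support meets $k$ windows, no two of them adjacent, so (8) applies to these windows. There are at most $(2L)^k$ such tuples.

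**Step 1 (one window).** Fix a window $I$, a level $u\in\mathcal U$ and a slot $a$. Put $m^*=\lfloor d_a(u)\rfloor$. For $0\le m\le m^*$, let $I_m$ contain every $2^{m^*-m}$-th position of $I$, starting with the first. These grids are nested, $I_{m^*}=I$, and $|I_m|\le3\tau\rho_a2^m$. Define

$$V_m=\operatorname{span}\{\varphi(x_i):\varphi\in\Sigma_{j_a},\ i\in I_m\},\qquad V_{-1}=\{0\}.$$

Let $\Pi_m$ be the orthogonal projection onto $V_m\ominus V_{m-1}$ under the law of the window. For $i\in I$, let $\iota_i$ be the isometry $\varphi\mapsto\varphi(x_i)$ on $\Sigma_{j_a}$. Then $\iota_i=\sum_m\Pi_m\iota_i$, and

$$\|\Pi_m\iota_i\|_{\rm op}^2\le C2^{-m}.\tag{11}$$

This is immediate for $m=0$. For $m\ge1$, choose $i'\in I_{m-1}$ with $t=|i-i'|\le2^{1-m}/\rho_a$. Since $\Pi_m\iota_{i'}=0$, bound (9) gives

$$\|\Pi_m\iota_i\varphi\|^2\le\mathbb E(\varphi(x_i)-\varphi(x_{i'}))^2=2\langle\varphi,(I-T^t)\varphi\rangle\le2t\langle\varphi,(I-T)\varphi\rangle\le C2^{-m}\|\varphi\|^2 .$$

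**Step 2 (tensor products).** Under the product of the laws of the $k$ windows,

$$g_u(x_S)=\sum_{m\text{ admissible}}\Big(\bigotimes_a\Pi_{m_a}\iota_{i_a}\Big)g_u$$

is an orthogonal decomposition. By (11) and Lemma A.2, its $m$-th term has squared norm at most $C2^{-2us_*-|m|}$. That term lies in $\bigotimes_aV_{m_a}$.

Let $V_{u,m}$ be the sum of these tensor spaces over all window tuples. Then

$$\dim V_{u,m}\le CL^k\prod_a2^{j_a}\tau\rho_a2^{m_a}\le C2^{u+|m|}M_u .$$

It is spanned by products of splines at grid positions, so its definition uses the chain only through $\gamma$ and $\tau$.

**Step 3 (keep or discard).** Let $V$ be the sum of those $V_{u,m}$ for which the second entry in the minimum in (4) is at most the first. Only finitely many qualify, and $\dim V/n\le C\sum_u\mathcal R_u$.

At level $u$, the sum of the discarded terms has squared norm at most $C\mathcal R_u$ under the product law. By (8), the same holds under $P$. The triangle inequality over levels and Lemma A.3 give

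$$\mathcal A_n^{\rm sep}\le C\Big(\sum_{u\in\mathcal U}\sqrt{\mathcal R_u}\Big)^2.\tag{12}$$

### E.4 The sum over levels

Write $d=\sum_ad_a(u)$. Let $\mu_u$ be the point of $[0,d]$ nearest to $\frac12\log_2\big(n2^{-2us_*-u}/M_u\big)$. For $z\in[0,d]$, put $\bar z=\min\{z,d-z\}$ and

$$G_u(z)=\frac{\prod_a(1+\min\{d_a(u),\bar z\})}{1+\bar z},\qquad\Lambda_u=G_u(\mu_u).$$

**Lemma E.2.** *With $\Psi_u$ as in (5), $\mathcal R_u\asymp\Psi_u\Lambda_u$ and $c\le\Lambda_u\le(1+\mu_u)^{k-1}$.*

*Proof.* The summand of (4) equals $\Psi_u2^{-||m|-\mu_u|}$. Let $\mathsf N(r)$ count the admissible $m$ with $|m|=r$.

Suppose first that the $d_a$ are integers. Then $\mathsf N$ is a convolution of symmetric unimodal sequences. It is therefore symmetric about $d/2$ and nondecreasing up to that point. For $r\le d/2$,

$$(1+r)\mathsf N(r)\ge\#\{m\text{ admissible}:|m|\le r\}\ge\prod_a(1+\min\{d_a,\lfloor r/k\rfloor\}).$$

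In the other direction, $m$ is determined by $r$ and all coordinates except one with the largest $d_a$. That largest value is at least $r/k$. These two observations give $\mathsf N(r)\asymp G_u(r)$.

Each of the $k+1$ factors defining $G_u$ is at least one and is Lipschitz in $(z,d_1,\dots,d_k)$. Rounding the $d_a$ down therefore costs only constants. For the same reason, $G_u(r)$ and $G_u(\mu_u)$ agree within a factor $(1+|r-\mu_u|)^{k+1}$. Some attainable integer $r$ lies within $k$ of $\mu_u$. Hence

$$\sum_r\mathsf N(r)2^{-|r-\mu_u|}\asymp\Lambda_u .$$

The two bounds on $\Lambda_u$ follow from its formula and from $\max_ad_a\ge d/k$. □

**Proof of Theorem 5.5.** It remains to bound (12). The function $\log_2\Psi_u$ is concave and piecewise linear in $u$. Its possible slopes are

$$-2s_*,\qquad1,\qquad\tfrac12\Big(1+\gamma\sum_{a\in A}\theta_a-2s_*\Big)\quad(\emptyset\ne A\subseteq[k]).$$

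The empty set is not needed: once $M_u=D^k$, the middle entry of (5) is the geometric mean of the other two.

Suppose none of these slopes vanishes, and let $u^*$ maximise $\Psi_u$. Then $\Psi_u\le2^{-c|u-u^*|}\Psi_{u^*}$. The functions $d_a(u)$ and $\mu_u$ are Lipschitz in $u$, so $\Lambda_u\le C(1+|u-u^*|)^{k+1}\Lambda_{u^*}$. By Lemma E.2, the right side of (12) is at most $C\mathcal R_{u^*}$.

In all cases, $\mathcal R_u\le C2^{-2us_*}$ and $\mathcal R_0\ge1/n$. Levels beyond $C\log(2n)$ therefore contribute at most $C\sqrt{\mathcal R_0}$ to the sum in (12). This gives the upper bound $C\log^2(2n)\sup_u\mathcal R_u$. □

**Proof of Corollary 5.6.** (a) The term $u=0$, $m=0$ of (4) is at least $1/2$. The zero rule gives the upper bound.

(b) Define $u_1$ by $2^{(2s_*+1+\gamma)u_1}=N$. Since $N\le\tau$, we have $M_u=L^k2^{\gamma u}$ for $u\le u_1$. Lemma E.2 gives

$$\mathcal R_u\le CN^{-1/2}\,2^{u(1+\gamma-2s_*)/2}\,(1+u_1-u)^{k-1}\qquad(u\le u_1).$$

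For $u\ge u_1$, use $\mathcal R_u\le C2^{-2us_*}$. After inserting these bounds, the sum in (12) is dominated by levels near $u_1$ if $2s_*<1+\gamma$, and by levels near zero if $2s_*>1+\gamma$. This gives both upper bounds.

For the first lower bound, use the term $u=u_1$, $m=0$. For the second, take $u=0$ and all $m$ with $|m|=\lfloor\frac12\log_2N\rfloor$. These are admissible because $N\le\tau$. There are at least $c\log^{k-1}N$ of them, and each contributes at least $N^{-1/2}/2$.

(c) At $2^u=(n/D^k)^{1/(2s_*+1)}$, every $d_a(u)$ vanishes, so $\mathcal R_u=(D^k/n)^\beta$. The matching upper bound is Section D.2 applied to separated supports, with $c_+=K^{k-1}$. □
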